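\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sinc}{sinc}

\title{Neural collapse with polynomially many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cross-entropy loss of $n$ unit feature vectors in $\RR^d$ at inverse temperature $\alpha$. For every $m\ge1$ and $d^m\ll n\ll d^{m+1}$, we determine the minimum up to $o(1)$: it exceeds the value of the uniform distribution by $\sum_{k\ge 2m+2}\alpha^k/k!$. Minimizers are asymptotically self-dual, their moments are those of a spherical design up to degree $2m+1$, and in every higher degree they do no better than random points. The proof shows that the linear programming bound is asymptotically sharp in this regime for Gaussian, Riesz and logarithmic energies alike. We also find the sharp super-exponential rate when $n$ is super-polynomial and at most $\exp(d^{o(1)})$.
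\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Introduction}
Let $u_1,\dots,u_n$ (the features) and $v_1,\dots,v_n$ (the classifiers) be unit vectors in $\RR^d$, $d\ge2$, and let $\alpha>0$. This paper is about the variational problem
\begin{equation}\label{eq:two}
\min_{u,v}\mc L_\alpha(u,v),\qquad
\mc L_\alpha(u,v)=\sum_{i=1}^n\log\Bigl(\sum_{j=1}^n e^{\alpha\ip{v_j-v_i,u_i}}\Bigr),
\end{equation}
and its symmetric version
\begin{equation}\label{eq:sym}
\min_u\mc L_\alpha(u,u).
\end{equation}
Lu \& Steinerberger \cite{LS} studied both as models for the neural collapse observed in \cite{PHD}. They proved that the minimizer is a regular simplex with $u=v$ if $n\le d+1$, and that minimizers of \eqref{eq:sym} become uniformly distributed if $n\to\infty$ with $d$ fixed (see also \cite{WI}). They asked what can be said between these two extremes, and how fast the minimum approaches the value of the uniform distribution.

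The intermediate range, where $d$ is large and $n$ is much larger, is the one that occurs in language models, face recognition and contrastive learning. Jiang et al.\ \cite{Jiang} reduced the limit $\alpha\to\infty$ to a packing problem. Alcala et al.\ \cite{Alcala} classified its solutions for $d+2\le n\le2d$, and asked about $n>2d$, about positive temperature, and about a version of universal optimality for this loss. Exact minimizers cannot be expected for general $n$ and $d$. We show that both problems have an asymptotic solution for $n=d^\gamma$, for every $\gamma>1$ that is not an integer.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$ and $Z=\int e^{\alpha\ip{x,y}}\,d\sigma(y)$. We define the \emph{excess} $E(u,v)$ of a configuration by
\begin{equation}\label{eq:excess}
\mc L_\alpha(u,v)=n\log\bigl(e^{-\alpha}\,(nZ+E(u,v))\bigr),
\end{equation}
so that $E=0$ is the value of the uniform distribution. We write $E_{\min}$ for the minimal excess. Every statement about $E_{\min}$ holds for both \eqref{eq:two} and \eqref{eq:sym}. The notation $d^m\ll n\ll d^{m+1}$ refers to any sequence with $n/d^m\to\infty$ and $n/d^{m+1}\to0$.

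\subsection{The minimal loss}
The minimal excess is asymptotically a step function of $\log n/\log d$. At each integer, two more terms disappear from the Taylor series of $e^\alpha$.

\begin{theorem}\label{thm:value}
Let $m\ge1$ be an integer, let $d^m\le n\le d^{m+1}$, and put
\begin{equation}\label{eq:eps}
\eps=\Bigl(\frac{d^m}{n}\Bigr)^{\frac1{3m+2}},\qquad \delta=\eps+\frac n{d^{m+1}}.
\end{equation}
For all $0<\alpha\le1/\eps$,
$$
\Bigl|E_{\min}-\sum_{k\ge2m+2}\frac{\alpha^k}{k!}\Bigr|\le C_m\,\delta\,(\alpha+\alpha^{2m+2}).
$$
In particular, if $\alpha$ is fixed and $d^m\ll n\ll d^{m+1}$, then
$$
\min\mc L_\alpha=n\log(nZe^{-\alpha})+e^\alpha-\sum_{k=0}^{2m+1}\frac{\alpha^k}{k!}+o(1).
$$
\end{theorem}

The simplex is the step $m=0$: its excess is $e^\alpha+(n-1)e^{-\alpha/(n-1)}-nZ$, which tends to $e^\alpha-1-\alpha$ when $1\ll n\ll d$. As in that case, the excess is a lower order term of the loss, but it is the term that selects the geometry. If $n=d^\gamma$ with $\gamma$ not an integer, then $\delta$ is a negative power of $d$. The theorem therefore also covers values $\alpha\gg\log n$, for which the loss is close to zero.

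\subsection{The structure of minimizers}
Let $M_k=\int x^{\otimes k}d\sigma(x)$ and $\mu_k=\int\ip{x,y}^kd\sigma(y)$. The odd moments $\mu_k$ vanish, and
\begin{equation}\label{eq:mu}
\mu_{2l}=\frac{(2l-1)!!}{d(d+2)\cdots(d+2l-2)}\le\frac{(2l-1)!!}{d^l}.
\end{equation}
We measure the error of a configuration in degree $k$ by
$$
\Delta_k(u)=\frac1n\Bigl\|\sum_{i=1}^n\bigl(u_i^{\otimes k}-M_k\bigr)\Bigr\|^2
=\frac1n\sum_{i,j=1}^n\ip{u_i,u_j}^k-n\mu_k .
$$
Thus $\Delta_1=0$ means that the points are centered, and $n\Delta_2$ is the frame potential of Benedetto \& Fickus \cite{BF} minus its value on tight frames. The points form a spherical $t$-design when $\Delta_1=\dots=\Delta_t=0$. Independent uniform points have $\EE\Delta_k=1-\mu_k\approx1$. Minimizers obey a zero--one law.

\begin{theorem}\label{thm:structure}
Fix $m\ge1$ and $\alpha>0$, and let $d^m\ll n\ll d^{m+1}$. All minimizers of \eqref{eq:two} and of \eqref{eq:sym} satisfy $\sum_{i=1}^n\|u_i-v_i\|^2\to0$ and
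\begin{equation}\label{eq:zeroone}
\Delta_k(u)\longrightarrow\begin{cases}0,&1\le k\le2m+1,\\ 1,&k\ge2m+2.\end{cases}
\end{equation}
Conversely, if $u$ satisfies \eqref{eq:zeroone}, then $\mc L_\alpha(u,u)=\min\mc L_\alpha+o(1)$ for every fixed $\alpha$.
\end{theorem}

Note that the sum of the $\|u_i-v_i\|^2$ is not divided by $n$. The theorem rules out several natural candidates. Random points fail in degree $1$. Antipodal configurations have $\Delta_k=0$ for all odd $k$ and fail in degree $2m+3$. Equiangular tight frames with $d\ll n\ll d^{3/2}$ have inner products of size at most $d^{-1/2}$ and fail in degree $3$. Indeed, comparing degrees $2m$ and $2m+1$ in \eqref{eq:zeroone} shows that a minimizer has an inner product below $-(1-o(1))\,d^m/((2m-1)!!\,n)$.

\subsection{Approximate designs and universal optimality}
The lower bound in Theorem~\ref{thm:value} is a short argument. The main task is to find configurations that attain it. The conditions of degree $2m+1$ amount to roughly $d^{2m+1}$ equations in $nd\ll d^{m+2}$ unknowns, so a count of parameters gives no reason to expect them.

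\begin{theorem}\label{thm:design}
Let $m\ge1$ and $d^m\le n\le d^{m+1}$, and let $\eps,\delta$ be as in \eqref{eq:eps}. There are unit vectors $u_1,\dots,u_n\in\RR^d$ such that
$$
\max_{1\le k\le2m+1}\Delta_k(u)\le C_m\eps,\qquad
\frac1n\sum_{i\ne j}\ip{u_i,u_j}^{2m+2}\le C_m\delta,\qquad
\max_{i\ne j}|\ip{u_i,u_j}|\le C_m\eps .
$$
\end{theorem}

The threshold $d^m$ is optimal, since $\Delta_{2m}\ge1-n\mu_{2m}$ for every configuration. It is also the order of the Delsarte--Goethals--Seidel lower bound for $(2m+1)$-designs \cite{DGS}. To our knowledge, it is open for general $t$ whether exact $t$-designs with $O_t(d^{\lfloor t/2\rfloor})$ points exist. Kuperberg \cite{Kup} reached this order for cubature on the cube, and Dillon \cite{Dillon} reached it on the sphere with signed weights. Their positive rules on the sphere have an exponent close to $t$. Theorem~\ref{thm:design} reaches the exponent $\lfloor t/2\rfloor$ with equal weights, at the price of an error that is an arbitrarily small fraction of the Monte Carlo error.

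The use of BCH codes and of sums of signs for cubature is due to Kuperberg \cite{Kup}; see also \cite{ABI}. We combine it with an exact Gaussian coupling, and with the generating sets that Alon \cite{Alon} and Alon \& Kahale \cite{AK} used to build pseudorandom graphs without short odd cycles.

The configurations do not depend on $\alpha$, and they are just as good for other potentials.

\begin{theorem}\label{thm:energy}
Let $f\in C^\infty([-1,1))$ satisfy $f^{(k)}\ge0$ for all $k\ge1$, and $|f(t)|\le C(1-t)^{-\beta}$ for some $C,\beta\ge0$. If $m\ge1$ and $d^m\ll n\ll d^{m+1}$, then
$$
\min_u\sum_{i\ne j}f(\ip{u_i,u_j})=n^2\int f(\ip{x,y})\,d\sigma(y)-n\sum_{k=0}^{2m+1}\frac{f^{(k)}(0)}{k!}+o(n).
$$
The configurations of Theorem~\ref{thm:design} attain this for all such $f$.
\end{theorem}

This includes the Gaussian, Riesz and logarithmic energies. The lower bound is an instance of the linear programming method \cite{DGS,CK,BDHSS}, which is therefore sharp to this order. Cohn \& Kumar \cite{CK} proved exact universal optimality for special pairs $(n,d)$, including a family with $n\sim d^{4/3}$. Theorem~\ref{thm:energy} gives an asymptotic form of it for every non-integer exponent.

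\subsection{Beyond polynomial growth}
Theorem~\ref{thm:value} suggests that the excess behaves like $1/(2\gamma)!$ when $\gamma=\log n/\log d$ is large. This remains true up to $n=\exp(d^{o(1)})$.

\begin{theorem}\label{thm:rate}
Fix $\alpha>0$. Suppose that $d\to\infty$, that $\gamma=\log n/\log d\to\infty$, and that $\log\gamma=o(\log d)$. Then
$$E_{\min}=\exp\bigl(-(2+o(1))\,\gamma\log\gamma\bigr).$$
\end{theorem}

For comparison, we record the order of the exponent in fixed dimension.

\begin{prop}\label{prop:fixed}
Fix $d\ge2$ and $\alpha>0$. There are $c,C>0$ such that, for large $n$,
$$\exp\bigl(-Cn^{\frac1{d-1}}\log n\bigr)\le E_{\min}\le\exp\bigl(-cn^{\frac1{d-1}}\log n\bigr).$$
\end{prop}

The upper bound follows the argument of \cite{LS}. The lower bound applies to the pair energy as well. It shows that the rate $e^{-cn\log n}$ stated in \cite[Theorem 5]{LS} holds only on the circle. (The coefficients in that proof decay with the degree of a spherical harmonic, rather than with its index.)

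We do not determine the limit inside the transition windows $n\asymp d^m$, and we do not treat $\alpha$ of order $\sqrt d$ or larger.

\section{Proof of Theorem~\ref{thm:design}}\label{sec:design}

\subsection{Outline}
We build a binary code with slightly more than $d^m$ words. It averages polynomials of degree $2m+1$ on the cube exactly, and it averages every other function about as well as random points do. We then map the cube to the sphere by a random map with two properties. First, it sends the uniform measure \emph{exactly} to $\sigma$, so that there is no bias. Second, it is nearly linear, so that only a small part of $u^{\otimes k}$ incurs the Monte Carlo error.

In this section constants depend only on $m$, unless indicated otherwise.

\subsection{Two averaging facts}
Let $A$ be a finite set and $\Gamma$ a vector space over $\FF_2$ with $N$ elements. Let $(h_a)_{a\in A}$ be random elements of $\Gamma$, and write $h_I=\sum_{a\in I}h_a$. Let $\theta\in\{\pm1\}^A$ be uniform and independent of $h$. To each of the $N$ characters $\chi:\Gamma\to\{\pm1\}$ we attach the sign vector
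\begin{equation}\label{eq:words}
s^\chi=(\theta_a\chi(h_a))_{a\in A}.
\end{equation}
Given $h$, each $s^\chi$ is uniform on the cube. Let $F(s)=\sum_{I\subset A}\widehat F(I)\prod_{a\in I}s_a$ take values in a Hilbert space. Then
$$\sum_\chi F(s^\chi)=N\sum_{I:\,h_I=0}\widehat F(I)\prod_{a\in I}\theta_a,$$
and therefore
\begin{equation}\label{eq:average}
\frac1N\,\EE\Bigl\|\sum_\chi F(s^\chi)\Bigr\|^2=\sum_{I\subset A}N\,\PP(h_I=0)\,\|\widehat F(I)\|^2 .
\end{equation}

The second fact lets us adjust the number of points. Given a random block of $N\le n$ unit vectors, take $\lfloor n/N\rfloor$ independent copies and apply an independent Haar orthogonal matrix to each. Fill up to $n$ points with independent uniform points. We call this \emph{padding}. The contributions of the copies and of the single points to $\sum_i(u_i^{\otimes k}-M_k)$ are independent and have mean zero. Hence
\begin{equation}\label{eq:pad}
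\EE\,\Delta_k(\text{padded configuration})\le\EE\,\Delta_k(\text{block})+N/n .
\end{equation}

\subsection{The code}
We may assume that $\eps$ is smaller than a suitable constant, since otherwise independent uniform points and Markov's inequality prove the theorem. Let $L$ be the largest power of $2$ with $4^mL^{3m+2}\le n/d^m$. Then $L$ is large and
$$c/\eps\le L\le1/\eps\le d^{1/5}.$$
Let $A=\{1,\dots,d\}\times\{1,\dots,L\}$, let $q$ be the power of $2$ in $[2dL,4dL)$, and set
$$\Gamma=\FF_q^m\times\FF_L^{2m+1},\qquad N=q^mL^{2m+1}\le n/L .$$

We use two classical facts about a field $\FF_Q$ of characteristic $2$. Write $\pi_r(x)=(x,x^3,\dots,x^{2r-1})$.
\begin{itemize}
\item[(a)] The sum of $\pi_r$ over a nonempty set of at most $2r$ nonzero elements is nonzero. Otherwise, by squaring, the first $2r$ power sums would vanish, which the Vandermonde determinant forbids.
\item[(b)] If the polynomial $f$ has odd degree $e$, then $|\sum_x(-1)^{\Tr f(x)}|\le(e-1)\sqrt Q$. This is Weil's bound \cite[Theorem 5.38]{LN}.
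\end{itemize}
For $b\in\{0,1\}$ let $B_b=\{z\in\FF_L:\Tr(z^{4m+3})=b\}$. By (b), both sets have at least $L/4$ elements. Draw $(x_a)_{a\in A}$ from $\FF_q$ uniformly \emph{without replacement}. Draw all $z_a\in B_0$ and $z_a'\in B_1$ uniformly and independently. Put
$$h_a=\bigl(\pi_m(x_a),\ \pi_{2m+1}(z_a)+\pi_{2m+1}(z_a')\bigr),\qquad \rho(\chi)=\EE\,\chi(h_a).$$

\begin{lemma}\label{lem:code}
We have
\begin{equation}\label{eq:rho}
\max_{\chi\ne1}|\rho(\chi)|\le\frac CL,\qquad\sum_{\chi\ne1}\rho(\chi)^{2m+2}\le\frac CL .
\end{equation}
Moreover, $h_I\ne0$ if $1\le|I|\le2m+1$, and $\PP(h_I=0)\le C/N$ if $|I|\ge2m+2$.
\end{lemma}

\begin{proof}
Write $\chi=\chi_1\chi_2$ and $\rho(\chi)=\rho_1(\chi_1)\rho_2(\chi_2)$ according to the two factors of $\Gamma$. By (b), $|\rho_1(\chi_1)|\le Cq^{-1/2}$ for $\chi_1\ne1$. If $\chi_2\ne1$, then $\chi_2(\pi_{2m+1}(z))=(-1)^{\Tr f(z)}$ with $f$ of odd degree at most $4m+1$. The indicator of $B_b$ is $\frac12(1+(-1)^{b+\Tr z^{4m+3}})$. So (b), applied to $f$ and to $f+z^{4m+3}$, shows that the mean of $(-1)^{\Tr f}$ over $B_b$ is $O(L^{-1/2})$. As $\rho_2(\chi_2)$ is a product of two such means, it is $O(1/L)$. Since $q\ge L^2$, the first bound in \eqref{eq:rho} follows. The second follows from
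$$\sum_\chi\rho(\chi)^{2m+2}\le\bigl(1+Cq^mq^{-m-1}\bigr)\bigl(1+CL^{2m+1}L^{-2m-2}\bigr).$$

If $2\le|I|\le2m$, then the first component of $h_I$ is nonzero by (a), because the $x_a$ are distinct. If $|I|\le2m+1$ is odd, then some element of $B_1$ occurs an odd number of times among the at most $4m+2$ elements $z_a,z_a'$ with $a\in I$. As $0\notin B_1$, the second component of $h_I$ is nonzero by (a).

Finally, let $|I|\ge2m+2$. Choose $2m+2$ indices in $I$ and condition on the variables belonging to the others. The chosen $x_a$ take any given tuple of values with probability at most $(2/q)^{2m+2}$. So, at the cost of a factor $2^{2m+2}$, we may treat the chosen $h_a$ as independent, each with its unconditional law. By Fourier inversion, their sum then takes any given value with probability at most $N^{-1}\sum_\chi\rho(\chi)^{2m+2}\le C/N$.
\end{proof}

\subsection{From the cube to the sphere}
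Let $y$ be a sum of $L$ independent signs divided by $\sqrt L$. By Tusn\'ady's inequality (see \cite{CP}), $y$ can be coupled with a standard normal variable $g$ so that
\begin{equation}\label{eq:tus}
|y-g|\le(2+g^2/4)/\sqrt L .
\end{equation}
Given $s\in\{\pm1\}^A$, put $y_i=L^{-1/2}\sum_{l}s_{(i,l)}$ for $1\le i\le d$. Draw $g_1,\dots,g_d$ independently from the conditional laws of $g$ given $y=y_i$. Write $\mathbf y,\mathbf g\in\RR^d$ for the resulting vectors and set $u=\mathbf g/\|\mathbf g\|$. If $s$ is uniform, then $\mathbf g$ is a standard Gaussian vector and $u$ has law $\sigma$. We apply this procedure to each $s^\chi$, with independent draws, and obtain a block of $N$ points $u^\chi$.

\begin{lemma}\label{lem:moments}
For $1\le k\le2m+1$, the block satisfies $\EE\Delta_k\le C/L$.
\end{lemma}

\begin{proof}
Let $s$ be uniform. By \eqref{eq:tus} and $L\le d$, the variable
$$\bigl\|u-\mathbf y/\sqrt d\bigr\|\le\bigl|1-\|\mathbf g\|/\sqrt d\bigr|+\|\mathbf g-\mathbf y\|/\sqrt d$$
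has $L^r$ norm at most $C_rL^{-1/2}$ for every $r$. If $\|a\|=1$, then $\|a^{\otimes k}-b^{\otimes k}\|\le k\|a-b\|(1+\|a-b\|)^{k-1}$. Hence
$$\EE\bigl\|u^{\otimes k}-(\mathbf y/\sqrt d)^{\otimes k}\bigr\|^2\le C/L.$$
Let $F(s)=\EE[u^{\otimes k}\mid s]-M_k$ and $V=\EE\|u^{\otimes k}-\EE[u^{\otimes k}\mid s]\|^2$. Since $\mathbf y^{\otimes k}$ is a polynomial of degree at most $k$ in $s$, orthogonality gives
$$V+\sum_{|I|>k}\|\widehat F(I)\|^2\le C/L .$$
The points $u^\chi$ are independent given $h$ and $\theta$. So \eqref{eq:average} yields
$$\EE\Delta_k=V+\sum_IN\,\PP(h_I=0)\,\|\widehat F(I)\|^2 .$$
The term $I=\emptyset$ has the large weight $N$, but $\widehat F(\emptyset)=0$ because $u$ has law $\sigma$. By Lemma~\ref{lem:code}, the terms with $1\le|I|\le2m+1$ have weight $0$, and all others have weight at most $C$.
\end{proof}

\begin{lemma}\label{lem:inner}
For $\chi\ne\chi'$ we have $|\ip{u^\chi,u^{\chi'}}|\le C|\rho(\chi\chi')|+W$, where the random variable $W\ge0$ has $L^r$ norm at most $C_rd^{-1/2}$ for every $r$.
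\end{lemma}

\begin{proof}
Call a random variable \emph{small} if it obeys the bounds required of $W$. Let $\mathbf g,\mathbf g'$ be the Gaussian vectors behind the two points. Outside an event of probability $2e^{-cd}$, both have length at least $\sqrt d/2$. So it suffices to prove the claim for $\ip{\mathbf g,\mathbf g'}/d$.

Let $\zeta_a=(\chi\chi')(h_a)$, so that $s^{\chi'}_a=\zeta_as^\chi_a$, and let $\zeta^i\in\{\pm1\}^L$ be the $i$-th row of $\zeta$. Regard $G=\EE[g\mid y]$ as a function of $L$ signs. Given $h$, the pairs $(g_i,g_i')$ are independent, have standard normal marginals, and satisfy
$$\EE[g_ig_i'\mid h]=\kappa(\zeta^i),\qquad\text{where}\quad\kappa(w)=\sum_{I\subset\{1,\dots,L\}}\widehat G(I)^2\prod_{l\in I}w_l .$$
By the Marcinkiewicz--Zygmund inequality, $\frac1d\sum_i(g_ig_i'-\kappa(\zeta^i))$ is small. We have $|\kappa|\le1$, and $\kappa$ has mean $\widehat G(\emptyset)^2=0$ on the cube. Flipping the sign $w_l$ changes $\kappa$ by at most
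$$2\sum_{I\ni l}\widehat G(I)^2\le2\bigl(L^{-1/2}+\|G-y\|_{L^2}\bigr)^2\le C/L .$$

The family $(\zeta_a)$ is exchangeable. Choose an ordering of $A$ uniformly among those that list the plus signs of $\zeta$ first. By exchangeability, this is a uniform ordering. Let $\tilde\zeta$ be $+1$ on an initial segment of independent binomial length, with parameters $(dL,\frac12)$, and $-1$ elsewhere. Then $\tilde\zeta$ is uniform on the cube and differs from $\zeta$ in $\frac12|\sum\zeta_a-\sum\tilde\zeta_a|$ places. With $\rho=\rho(\chi\chi')$ we get
$$
\Bigl|\frac1d\sum_i\kappa(\zeta^i)\Bigr|\le C|\rho|+\Bigl|\frac1d\sum_i\kappa(\tilde\zeta^i)\Bigr|
+\frac C{dL}\Bigl|\sum_a\tilde\zeta_a\Bigr|+\frac C{dL}\Bigl|\sum_a(\zeta_a-\rho)\Bigr| .
$$
The second and third terms are small by Hoeffding's inequality. For the last, write $\zeta_a=\xi_a\eta_a$ according to the two factors of $\Gamma$, with means $\bar\xi,\bar\eta$. Then
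$$\zeta_a-\rho=\xi_a(\eta_a-\bar\eta)+\bar\eta(\xi_a-\bar\xi).$$
The $\eta_a$ are independent given $\xi$, and the $\xi_a$ are sampled without replacement. Hoeffding's inequality holds in both situations \cite{Hoeffding}, so the last term is small too.
\end{proof}

\subsection{Conclusion}
Pad the block to $n$ points. By \eqref{eq:pad} and Lemma~\ref{lem:moments}, $\EE\Delta_k\le C/L\le C\eps$ for $1\le k\le2m+1$. Two points that do not lie in the same copy of the block are independent and uniform. Their inner product satisfies the conclusion of Lemma~\ref{lem:inner} with $\rho=0$. Together with \eqref{eq:rho}, this gives
$$\EE\,\frac1n\sum_{i\ne j}\ip{u_i,u_j}^{2m+2}\le C\sum_{\chi\ne1}\rho(\chi)^{2m+2}+\frac{Cn}{d^{m+1}}\le C\delta .$$
With $r=8(m+1)$ it also gives
$$\EE\max_{i\ne j}|\ip{u_i,u_j}|\le\frac CL+Cn^{2/r}d^{-1/2}\le\frac CL+Cd^{-1/4}\le C\eps .$$
By Markov's inequality, one outcome satisfies all $2m+3$ bounds with a larger constant. \qed

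\section{Proof of Theorems~\ref{thm:value} and~\ref{thm:energy}}

\subsection{From the loss to a pair energy}
Concavity of the logarithm gives the upper bound used in \cite{LS},
\begin{equation}\label{eq:jensen}
E(u,u)\le\frac1n\sum_{i,j}e^{\alpha\ip{u_i,u_j}}-nZ=\sum_{k\ge1}\frac{\alpha^k}{k!}\Delta_k(u).
\end{equation}
For a lower bound we let the points carry weights. This is in the spirit of the theorem of Leinster \& Meckes \cite{LM} that maximum diversity does not depend on its order.

We first note that every minimizer of \eqref{eq:two} with $n\ge2$ has $\ip{u_i,v_i}\ge0$ for all $i$. Otherwise, reflect $u_i$ in $v_i^\perp$. This adds $2\ip{u_i,v_i}(1-\ip{v_i,v_j})\le0$ to $\ip{v_j-v_i,u_i}$, and it lowers the loss unless all $v_j$ coincide. In that case the loss is $n\log n$, which any nonconstant symmetric configuration beats.

\begin{lemma}\label{lem:reduce}
Suppose that $\ip{u_i,v_i}\ge0$ for all $i$. Write $(u_i+v_i)/2=c_iw_i$ with $\|w_i\|=1$ and $0<c_i\le1$, and let $t_{ij}=\ip{w_i,w_j}$. There is a probability vector $p$ with $p_i\ge e^{-2\alpha}/n$ such that
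$$nZ+E(u,v)\ge e^{2H}\,n\sum_{i,j}p_ip_j\,e^{\alpha t_{ij}}\,e^{\alpha(1-c_ic_j)(1-t_{ij})},$$
where $H=-\frac1n\sum_i\log(np_i)\ge0$.
\end{lemma}

\begin{proof}
Let $A_{ij}=e^{\alpha\ip{v_j-v_i,u_i}}$ and $S_i=\sum_jA_{ij}\in[ne^{-2\alpha},ne^{2\alpha}]$. Put $\Lambda=\sum_iS_i^{-1/2}$ and $p_i=S_i^{-1/2}/\Lambda$, so that $p_i\ge e^{-2\alpha}/n$. Then
$$\Lambda^2\sum_{i,j}p_ip_j\sqrt{A_{ij}A_{ji}}\le\frac12\sum_{i,j}\Bigl(\frac{A_{ij}}{S_i}+\frac{A_{ji}}{S_j}\Bigr)=n .$$
Since $e^{\mc L_\alpha/n}=\prod_iS_i^{1/n}=e^{2H}n^2/\Lambda^2$, we obtain
$$e^{\mc L_\alpha/n}\ge e^{2H}\,n\sum_{i,j}p_ip_j\,e^{-\frac\alpha2\ip{u_i-u_j,v_i-v_j}} .$$
Let $z_i=(u_i-v_i)/2$ and $r_i=\|z_i\|$. We have $c_i^2+r_i^2=1$, and $r_i\le c_i$ by hypothesis. From $|c_i-c_j|(c_i+c_j)=|r_i-r_j|(r_i+r_j)$ we get $|c_i-c_j|\le|r_i-r_j|\le\|z_i-z_j\|$. Therefore
$$\ip{u_i-u_j,v_i-v_j}=2c_ic_j(1-t_{ij})+(c_i-c_j)^2-\|z_i-z_j\|^2\le2c_ic_j(1-t_{ij}).$$
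It remains to multiply by $e^\alpha$ and use \eqref{eq:excess}.
\end{proof}

For any probability vector $p$ and unit vectors $w_i$, let
$$D_k=\Bigl\|\sum_ip_iw_i^{\otimes k}-M_k\Bigr\|^2=\sum_{i,j}p_ip_jt_{ij}^k-\mu_k\ge0.$$
The Taylor remainder $R(x)=\sum_{k\ge2m+2}x^k/k!$ satisfies
\begin{equation}\label{eq:R}
e^{-|x|}\frac{x^{2m+2}}{(2m+2)!}\le R(x)\le e^{|x|}\frac{x^{2m+2}}{(2m+2)!}\qquad(x\in\RR).
\end{equation}
With $\bar R=\sum_{k\ge2m+2}\alpha^k\mu_k/k!\ge0$ we have the identity
\begin{equation}\label{eq:identity}
\begin{aligned}
n\sum_{i,j}p_ip_je^{\alpha t_{ij}}-nZ={}&R(\alpha)\,n\sum_ip_i^2-n\bar R\\
&+n\sum_{k=1}^{2m+1}\frac{\alpha^k}{k!}D_k+n\sum_{i\ne j}p_ip_jR(\alpha t_{ij}).
\end{aligned}
\end{equation}
The second line is nonnegative, and $n\sum p_i^2\ge1$. So Lemma~\ref{lem:reduce} gives, for every $m$,
\begin{equation}\label{eq:lower}
E_{\min}\ge R(\alpha)-n\bar R .
\end{equation}

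\subsection{Proof of Theorem~\ref{thm:value}}
We have $\alpha\le1/\eps\le\sqrt d$, so \eqref{eq:mu} gives
$$\bar R\le\sum_{l\ge m+1}\frac1{l!}\Bigl(\frac{\alpha^2}{2d}\Bigr)^l\le\frac{\alpha^{2m+2}}{d^{m+1}} .$$
With \eqref{eq:lower}, this proves the lower bound. For the upper bound take $u$ from Theorem~\ref{thm:design}. Then $\alpha|\ip{u_i,u_j}|\le C_m$ for $i\ne j$. By \eqref{eq:jensen}, \eqref{eq:R}, and \eqref{eq:identity} with $p_i=1/n$,
\begin{equation}\label{eq:upper}
\begin{aligned}
E(u,u)&\le R(\alpha)+\sum_{k=1}^{2m+1}\frac{\alpha^k}{k!}\Delta_k(u)+\frac1n\sum_{i\ne j}R(\alpha\ip{u_i,u_j})\\
&\le R(\alpha)+C_m\delta(\alpha+\alpha^{2m+2}).
\end{aligned}
\end{equation}
The statement for fixed $\alpha$ follows from \eqref{eq:excess}, since $\delta\to0$ and $Z\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:energy}}
Let $f_k=f^{(k)}(0)/k!$ and $R_f(t)=f(t)-\sum_{k\le2m+1}f_kt^k$. Since $f^{(2m+2)}\ge0$,
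$$0\le R_f(t)\le Ct^{2m+2}(1-t)^{-\beta}.$$
The integral $\int(1-\ip{x,y})^{-2\beta}d\sigma(y)$ is a ratio of Beta functions and stays bounded as $d\to\infty$. By Cauchy--Schwarz and \eqref{eq:mu}, $\int R_f\,d\sigma=O(d^{-m-1})=o(1/n)$. Hence every configuration satisfies
$$
\frac1n\sum_{i\ne j}f(\ip{u_i,u_j})=n\int f\,d\sigma-\sum_{k=0}^{2m+1}f_k+o(1)
+\sum_{k=1}^{2m+1}f_k\Delta_k(u)+\frac1n\sum_{i\ne j}R_f(\ip{u_i,u_j}),
$$
where the $o(1)$ does not depend on $u$. The last two sums are nonnegative, and they tend to $0$ for the configurations of Theorem~\ref{thm:design}. \qed

\section{Proof of Theorem~\ref{thm:structure}}
\begin{proof}
Apply Lemma~\ref{lem:reduce} to a minimizer and put $\bar w=\sum_jp_jw_j$. We use the inequalities $e^x\ge1+x$, $1-c_ic_j\ge1-c_i$ and $\sum p_ip_je^{\alpha t_{ij}}\ge Z\ge1$. Together with \eqref{eq:identity}, they give
\begin{align*}
E_{\min}-R(\alpha)+n\bar R\ge{}&2nH+\alpha e^{-\alpha}\sum_inp_i(1-c_i)(1-\ip{w_i,\bar w})\\
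&+n\sum_{k=1}^{2m+1}\frac{\alpha^k}{k!}D_k+n\sum_{i\ne j}p_ip_jR(\alpha t_{ij}).
\end{align*}
The left side tends to $0$ by Theorem~\ref{thm:value}. So does each of the four nonnegative terms on the right.

By the third term, $\|\bar w\|^2=D_1\to0$. Since $np_i\ge e^{-2\alpha}$, the second term now gives $\sum_i(1-c_i)\to0$. We have $\|u_i-w_i\|^2=\|v_i-w_i\|^2=2(1-c_i)$, so
$$\sum_i\|u_i-w_i\|^2\to0\qquad\text{and}\qquad\sum_i\|u_i-v_i\|^2\to0.$$
The triangle and Cauchy--Schwarz inequalities show that
$$\bigl|\sqrt{\Delta_k(u)}-\sqrt{\Delta_k(w)}\bigr|\le k\Bigl(\sum_i\|u_i-w_i\|^2\Bigr)^{1/2}.$$
It therefore suffices to prove \eqref{eq:zeroone} for $w$. The quantity $H$ is a relative entropy, so Pinsker's inequality gives $\sum_i|p_i-1/n|\le\sqrt{2H}$. Thus, for $k\le2m+1$,
$$\sqrt{\Delta_k(w)}\le\sqrt{nD_k}+\sqrt{2nH}\to0 .$$
For $k\ge2m+2$, the fourth term and \eqref{eq:R} give
$$|\Delta_k(w)-1|\le\frac1n\sum_{i\ne j}t_{ij}^{2m+2}+n\mu_{2m+2}\to0 .$$

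Conversely, suppose that $u$ satisfies \eqref{eq:zeroone}. The case $k=2m+2$ says that $\frac1n\sum_{i\ne j}\ip{u_i,u_j}^{2m+2}\to0$. The first line of \eqref{eq:upper} holds for every configuration, and with \eqref{eq:R} it gives $E(u,u)\le R(\alpha)+o(1)$ for every fixed $\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\subsection{Outline}
Fix a small $\eta>0$. In this section constants may depend on $\alpha$ and $\eta$, and $d$ and $\gamma$ are large.

For the lower bound, apply \eqref{eq:lower} with $m+1=l=\lceil(1+\eta)\gamma\rceil$. We have $\bar R\le\mu_{2l}R(\alpha)$ and $n\mu_{2l}\le d^\gamma(2l/d)^l\to0$. Hence
$$E_{\min}\ge\frac{\alpha^{2l}}{2\,(2l)!}=\exp\bigl(-(2+2\eta+o(1))\gamma\log\gamma\bigr).$$

For the upper bound we follow Section~\ref{sec:design}, with two changes. The map from the cube to the sphere must now be analytic, so that its high-degree part decays geometrically. The code must have constants that do not deteriorate with the degree. From now on,
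$$m=\lfloor(1-\eta)\gamma\rfloor,\qquad J=\lceil10m\log d\rceil,\qquad K=J^2=d^{o(1)} .$$
We will show that $E_{\min}\le e^{O(m)}m^{-2m}$. As $\eta$ is arbitrary, this proves the theorem.

\subsection{An analytic coupling}
The next lemma is a quantitative form of the classical Edgeworth and Cornish--Fisher expansions.

\begin{lemma}\label{lem:CF}
For every large integer $K$ there are a linear form $y$ in $K^{17}$ independent signs, a standard normal variable $g$ coupled with them, and an odd holomorphic function $T$ on $|z|\le K$, real on the real axis, with the following properties. We have $\EE y^2\le1$, $|y|\le K^9$, $|T(z)-z|\le1$, and
$$|g-T(y)|\le e^{-K/4}\quad\text{whenever}\quad|y|\le\sqrt K .$$
\end{lemma}

\begin{proof}
Let $L=K^{16}$ and $Y=\sqrt{3/L}\sum_{l\le L}\sum_{b\ge1}2^{-b}s_{lb}$. This is a normalized sum of $L$ uniform variables. Let $y$ be the part with $b\le K$, so that $|Y-y|\le\sqrt{3L}\,2^{-K}$.

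The characteristic function of $Y$ is $\phi(\xi)=\sinc(\xi\sqrt{3/L})^L$, where $\sinc w=(\sin w)/w$. The even function $e^{\xi^2/2}\phi(\xi)=\sum_ja_j\xi^j$ equals $\exp(O(|\xi|^4/L))$ for complex $|\xi|\le K^4$. Hence $a_0=1$ and $|a_j|\le CK^{-4j}$. We claim that
\begin{equation}\label{eq:edge}
\int_\RR\Bigl|\phi(\xi)-e^{-\xi^2/2}\sum_{j\le K}a_j\xi^j\Bigr|\frac{d\xi}{|\xi|}\le e^{-K}.
\end{equation}
The range $|\xi|\le K$ contributes $O(K^{-3K})$, by the bound on the $a_j$. On $|\xi|>K$, each of the two terms contributes at most $e^{-cK^2}$. For $\phi$, this follows from $\sinc^2w\le(1+w^2/3)^{-1}$, which gives
$$|\phi(\xi)|\le(1+\xi^2/L)^{-L/2}\le(1+\xi^2/K^2)^{-K^2/2}.$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $F_Y$ be the distribution function of $Y$. By \eqref{eq:edge} and Fourier inversion,
$$\sup_\RR|F_Y-\Phi-\varphi P|\le e^{-K},\qquad P=-\sum_{2\le j\le K,\ j\text{ even}}(-1)^{j/2}a_jH_{j-1},$$
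where $H_j(z)=\int(z+ix)^j\varphi(x)\,dx$ are the Hermite polynomials. Since $|H_j(z)|\le(|z|+\sqrt j)^j$, the odd polynomial $P$ satisfies $|P(z)|\le K^{-2}$ for $|z|\le K+1$.

For such $z$, the map
$$w\mapsto P(z)+\int_0^w\bigl(1-e^{-zx-x^2/2}\bigr)\,dx$$
is a contraction of the disc $|w|\le1/(10K)$ into itself. Its fixed point $w(z)$ is holomorphic, odd, and real for real $z$. Put $T(z)=z+w(z)$. For real $z$, the fixed point equation says that $\Phi(T(z))=\Phi(z)+\varphi(z)P(z)$.

Finally, $g=\Phi^{-1}(F_Y(Y))$ is standard normal. If $|y|\le\sqrt K$, then $|\Phi(g)-\Phi(T(Y))|\le e^{-K}$. As $\varphi\ge e^{-2K/3}$ on $[-\sqrt K-3,\sqrt K+3]$, we get $|g-T(Y)|\le e^{-K/3}$. Cauchy's estimate gives $|T'|\le2$ on this interval, which allows us to replace $Y$ by $y$.
\end{proof}

\subsection{Polynomial approximation}
Take $d$ independent copies $(y_i,g_i)$. The $y_i$ are linear in a sign vector $s\in\{\pm1\}^A$ with $|A|=dK^{17}$. Let $\beta_j=\EE[y^j;\,|y|\le\sqrt K]$. Call $s$ \emph{good} if
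$$\max_i|y_i|\le\sqrt K\qquad\text{and}\qquad\Bigl|\frac1d\sum_iy_i^j-\beta_j\Bigr|\le\frac j8K^{j/2-2}\quad\text{for all }j\ge2 .$$
We have $d\ge K^6$ and $\log d\le\sqrt K$. So, by Hoeffding's inequality,
$$\PP(s\text{ is not good})\le2de^{-K/2}+\sum_{j\ge2}2e^{-dj^2/(128K^4)}\le e^{-K/3}.$$

Write $T(z)^2=\sum_{j\ge2}b_jz^j$. Since $|T|\le2K$ and $T(0)=0$, we have $|b_j|\le4K^{2-j}$ and $|T(z)|\le2|z|$. Define
$$
X(z)=\sum_{j\ge2}b_jz^j\Bigl(\frac1d\sum_iy_i^j-\beta_j\Bigr),\qquad
U(z)=\frac{(T(zy_1),\dots,T(zy_d))}{\sqrt{d\,(1+X(z))}} .
$$
Let $s$ be good and $|z|\le\sqrt m$. As $\sqrt m\le\sqrt K/4$, we have $|X(z)|\le\sum_{j\ge2}\frac j24^{-j}\le\frac12$. Also $\sum y_i^2\le2d$. Thus $U$ is holomorphic on this disc, with $\|U(z)\|^2\le16m$.

By Lemma~\ref{lem:CF}, $\sum_jb_j\beta_j=\EE[T(y)^2;\,|y|\le\sqrt K]=1+O(e^{-cK})$. Hence, for good $s$,
$$1+X(1)=\frac1d\sum_iT(y_i)^2+O(e^{-cK}),$$
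and $U(1)$ is within $O(e^{-cK})$ of the uniformly distributed point $\mathbf g/\|\mathbf g\|$. Let $u(s)=U(1)/\|U(1)\|$ for good $s$, and let $u(s)$ be a fixed unit vector otherwise.

Let $\Psi(x)=\bigoplus_{k\ge0}(\alpha^k/k!)^{1/2}x^{\otimes k}$. This map is holomorphic on $\mathbb C^d$, with $\|\Psi(x)\|^2=e^{\alpha\|x\|^2}$. Put
$$F(s)=\Psi(u(s))-\int\Psi\,d\sigma,\qquad\tau_j=\sum_{|I|>j}\|\widehat F(I)\|^2 .$$

\begin{lemma}\label{lem:tails}
We have $\|\widehat F(\emptyset)\|\le e^{-cK}$, and $\tau_j\le2e^{16\alpha m}m^{-j}+e^{-cK}$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
The first bound follows from the comparison with $\mathbf g/\|\mathbf g\|$. In the power series $X$ and $T(zy_i)$, the constant term vanishes and the coefficient of $z^l$ is a polynomial of degree at most $l$ in $s$. The coefficient of $z^l$ in $\Psi(U(z))$ is therefore also such a polynomial. Let $Q_j(s)$ be the sum of these coefficients over $l\le j$. Then
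$$\tau_j\le\EE\|\Psi(u(s))-Q_j(s)\|^2 .$$
For good $s$, Cauchy's estimate on $|z|=\sqrt m$ gives $\|\Psi(U(1))-Q_j(s)\|\le e^{8\alpha m}m^{-j/2}$. Replacing $U(1)$ by $u(s)$ costs $O(e^{-cK})$.

For arbitrary $s$ we have $|y_i|\le K^9$, so that $|X(z)|\le\frac12$ and $\|U(z)\|\le1$ on $|z|\le K^{-11}$. This gives $\|Q_j(s)\|\le CK^{11j}$. As $j\le\sqrt K$, the sign vectors that are not good contribute at most $CK^{22\sqrt K}e^{-K/3}\le e^{-cK}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
We use a random Goppa code and the standard count for it \cite[Chapter 12]{MS}. Let $q$ be the power of $2$ in $[|A|,2|A|)$, and fix distinct elements $x_a\in\FF_q$, $a\in A$. There are at least $q^m/(2m)$ monic irreducible polynomials of degree $m$ over $\FF_q$. Choose one of them, $G$, uniformly, and put
$$h_a=(x-x_a)^{-1}\in\Gamma=\FF_q[x]/(G),\qquad N=q^m=d^{(1+o(1))m}.$$
For $I\ne\emptyset$ and $f=\prod_{a\in I}(x-x_a)$ we have $h_I=f'/f$. The polynomial $f'$ is nonzero, and in characteristic $2$ it is a square. So at most $(|I|-1)/(2m)$ choices of $G$ divide it. Thus $h_I\ne0$ for $1\le|I|\le2m$, and $N\,\PP(h_I=0)\le|I|$ for all $I\neq\emptyset$.

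Consider the block of $N$ points $u(s^\chi)$, with $s^\chi$ as in \eqref{eq:words}. By \eqref{eq:average},
\begin{align*}
\EE\sum_{k\ge1}\frac{\alpha^k}{k!}\Delta_k&\le N\|\widehat F(\emptyset)\|^2+\sum_{|I|>2m}|I|\,\|\widehat F(I)\|^2\\
&\le N\|\widehat F(\emptyset)\|^2+2m\,\tau_{2m}+\sum_{j=2m}^J\tau_j+|A|\,\tau_J .
\end{align*}
Each of $N$, $|A|$ and $m^{2m}$ is at most $e^{J}=e^{\sqrt K}$, and $|A|m^{-J}\le m^{-2m}$. By Lemma~\ref{lem:tails}, the right side is therefore at most $e^{O(m)}m^{-2m}$.

Now pad the block to $n$ points. By \eqref{eq:pad}, this adds at most $e^\alpha N/n\le d^{-\eta\gamma/2}$, which is less than $m^{-2m}$ because $\log m=o(\log d)$. By \eqref{eq:jensen}, $E_{\min}\le e^{O(m)}m^{-2m}$. \qed

\section{Proof of Proposition~\ref{prop:fixed}}
\begin{proof}
By the theorem of Bondarenko, Radchenko \& Viazovska \cite{BRV}, for large $n$ there is a $t$-design of $n$ points in $\mathbb S^{d-1}$ with $t\ge cn^{1/(d-1)}$. As $\Delta_k\le n$ for all $k$, \eqref{eq:jensen} gives $E_{\min}\le n\sum_{k>t}\alpha^k/k!$. This is the upper bound.

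By Lemma~\ref{lem:reduce}, $E_{\min}\ge n\sum_{k\ge1}\alpha^kD_k/k!$ for some weights $p$ and points $w$. Let $r$ be the least integer for which the polynomials of degree at most $r$ on the sphere form a space of dimension $M\ge2n$. Then $r=O(n^{1/(d-1)})$ and $M=O(n)$. The reproducing kernel $Q(\ip{x,y})$ of this space satisfies $|Q|\le Q(1)=M$ on $[-1,1]$ and $\int Q^2d\sigma=M$. Write $Q(t)^2=\sum_{k\le2r}e_kt^k$. Then
$$\sum_{k=1}^{2r}e_kD_k=\sum_{i,j}p_ip_jQ(t_{ij})^2-M\ge\frac{M^2}n-M\ge M .$$
A polynomial of degree $2r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2r}$ on the unit disc. Hence $|e_k|\le6^rM^2$, and $D_k\ge(2r\,6^rM)^{-1}$ for some $1\le k\le2r$. This gives $E_{\min}\ge e^{-O(r\log r)}$.
\end{proof}

\end{document}
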